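\documentclass[pra,aps,onecolumn,amssymb,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{float,algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Cavg}{\mathrm{Cov}^{\mathrm{avg}}}
\newcommand{\Q}{\mathcal{Q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Learning Restricted Boltzmann Machines with catalytic quantum search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum greedy algorithms learn the two-hop neighbors of a visible node in a Restricted Boltzmann Machine (RBM) with about $M\sqrt n$ queries, where $n$ is the number of visible nodes and $M$ is the number of samples. Each sample has its own oracle, so the nodes can be queried in superposition but the samples cannot. We ask whether the factor $M$ must then be paid in full, and show that it need not be. For ferromagnetic and locally consistent RBMs of bounded degree and strength, with smallest interaction $\alpha$ and $M=\alpha^{-4}$, the optimal number of oracle gates is $M+n^{1/3}M^{5/6}+\sqrt{nM}$ up to logarithmic factors. In particular, for $n\geq M^2$, separate oracles are as good as an oracle that accepts a superposition of samples. The underlying search algorithm also disproves a conjecture of Buchholz, K\"ubler and Sch\"olkopf on best-arm identification with reusable oracles.
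\end{abstract}

\maketitle

\section{Introduction}

A Restricted Boltzmann Machine (RBM) is an Ising model on a bipartite graph of which only one side is observed. Structure learning asks which visible nodes interact with a given visible node through the hidden layer. In general this is as hard as learning sparse parities with noise \cite{BKM}, but sign conditions on the interactions make it tractable. Bresler \textit{et al.} \cite{BKM} gave a greedy algorithm for ferromagnetic RBMs, and Goel \cite{Goel} gave one for the larger class of locally consistent RBMs. In each round, these algorithms compute a score for each of the $n$ visible nodes from $M$ samples and select the best node.

Zhao, Agrawal and Rebentrost \cite{ZAR} made this selection by quantum maximum finding \cite{DH}, which lowers the cost of a round from $Mn$ to about $M\sqrt n$. Their input consists of one oracle per sample, as in Ref.~\cite{Hedge}. The factor $M$ appears because each step of the search consults every oracle. It matters when interactions are weak, since detecting a hidden node with weights $\alpha$ takes $\Omega(\alpha^{-4})$ samples. Amplitude estimation would replace $M$ by $\sqrt M$, but it requires a superposition over samples, which this input does not offer.

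The closest earlier work concerns multi-armed bandits. Suppose that one of $n$ arms is better than all others by $\epsilon$, so that $M\approx\epsilon^{-2}$ samples are needed. With coherent access to the randomness, $\widetilde\Theta(\sqrt n/\epsilon)$ queries identify this arm \cite{WYLC,BKS}. With one reusable oracle per sample, Buchholz, K\"ubler and Sch\"olkopf obtained $\tOrd{\sqrt n/\epsilon^2}$ queries and conjectured a matching lower bound \cite[Theorem 5 and Conjecture 1]{BKS}. This is again the product $M\sqrt n$, and we know of no better bound in that model.

In this paper, we ask how the query complexity of structure learning depends on $n$ and $M$ together. The answer is the function
\begin{equation}
\Q(n,\epsilon):=\frac1{\epsilon^{2}}+\frac{n^{1/3}}{\epsilon^{5/3}}+\frac{\sqrt n}{\epsilon}
=M+n^{1/3}M^{5/6}+\sqrt{nM}\qquad\text{for }M=\epsilon^{-2}.
\end{equation}
Its three terms dominate for $n\le\sqrt M$, for $\sqrt M\le n\le M^2$ and for $n\ge M^2$, respectively.

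\begin{theorem}[Informal version of Theorems \ref{th_rbm} and \ref{th_lower}]
Consider ferromagnetic or locally consistent RBMs with bounded two-hop degree, bounded strength, and nonzero interactions of size at least $\alpha$. A quantum circuit with one oracle per sample can learn the two-hop neighborhood of a visible node with $\tOrd{\Q(n,\alpha^2)}$ queries. Every such circuit needs $\widetilde\Omega(\Q(n,\alpha^2))$ queries, however many samples it is given.
\end{theorem}

Our algorithm tests all nodes at once, in separate registers. On a node with a small score, the test asks for data with very small amplitude, so a few queries serve all the tests together. Such tests are familiar from interaction-free measurement \cite{EV,LL}. The usual construction repeats a complete test many times at small amplitude, and every repetition costs a pass over the samples. We save passes by first preparing a state that holds the partial sums of the data, and then reusing it as a catalyst. The use of catalysts and of query weights follows Belovs and Yolcu \cite{BY}. The new point is a catalyst that absorbs the fluctuations caused by visiting the samples one at a time.

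Sec.~\ref{sec_prelim} fixes the model. Sec.~\ref{sec_search} gives the search algorithm, and Sec.~\ref{sec_rbm} applies it to RBMs. Sec.~\ref{sec_lower} proves the lower bound.

\section{Preliminaries}\label{sec_prelim}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$. The all-ones matrix is $\one$, the entrywise product is $\circ$, and $\preceq$ is the semidefinite order. Entrywise multiplication by a positive semidefinite matrix preserves this order. A real function $\phi$ on a finite set is regarded as a column vector. A tilde hides powers of logarithms of $n$, $1/\epsilon$, $1/\alpha$ and the inverse failure probability.

\textbf{Restricted Boltzmann Machines.}
The RBM $(J,f,g)$ has visible spins $X\in\{\pm1\}^n$ and hidden spins $Y\in\{\pm1\}^m$ with
\begin{equation}
P(X=x,Y=y)\propto\exp(x^\tp Jy+f^\tp x+g^\tp y).
\end{equation}
It is \emph{ferromagnetic} if $J,f,g\ge0$, and \emph{locally consistent} if no column of $J$ has entries of both signs. It is \emph{$(\alpha,\beta)$-non-degenerate} if nonzero entries satisfy $|J_{ik}|\ge\alpha$, and if $\sum_k|J_{ik}|+|f_i|\le\beta$ and $\sum_i|J_{ik}|+|g_k|\le\beta$ for all $i$ and $k$. The \emph{two-hop neighborhood} $\mathcal N_2(u)$ is the smallest set of other visible nodes given which $X_u$ is independent of the remaining visible spins. We write $d_2$ for a known bound on its size, and treat $\beta$ and $d_2\geq1$ as constants.

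\textbf{Quantum data input.}
We use the input of Ref.~\cite[Definition 3]{ZAR}.

\begin{defn}[Sample oracles]
The oracle of a sample $x^t\in\{\pm1\}^n$ is $O_t:\ket j\ket s\mapsto\ket j\ket{s\,x^t_j}$, where $j\in[n]$ and $s\in\{\pm1\}$ labels the basis states of a qubit.
\end{defn}

An algorithm is a quantum circuit made of arbitrary input-independent gates and of oracle gates $O_1,O_2,\dots$, possibly controlled. Each oracle gate counts as one \emph{query}. The order in which the oracles appear is thus part of the circuit, and does not depend on measurement outcomes. Everything else may depend on them.

\textbf{Probes and Gram matrices.}
We first design procedures for a single string $z\in\{\pm1\}^M$. Such a procedure alternates fixed unitaries with \emph{probes}. A probe of position $t$ is the unitary $I-\Pi+z_t\Pi$ for a fixed projector $\Pi$. Its \emph{weight} on a state $\psi$ is $\|\Pi\psi\|^2$. The \emph{total weight} on a set of strings is the sum, over all probes, of the largest weight on that set.

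As $z$ ranges over a set $\mathcal D$, the states $\psi(z)$ are determined up to a common isometry by their Gram matrix $G(z,z')=\langle\psi(z),\psi(z')\rangle$. We therefore describe a procedure by its Gram matrices, as in Refs.~\cite{BSS,BY}. Put $\Delta_t(z,z')=1-z_tz'_t$.

\begin{lemma}\label{lem_gram}
(a) If $0\preceq A\preceq G$, one probe of position $t$ converts $G$ into $G-\Delta_t\circ A$, and one probe converts it back. Both have weight $A(z,z)$ on $z$.

(b) Let $G'=G-\Delta_t\circ V$. If $-D\preceq V\preceq D$ and $G,G'\succeq2D$, two probes of position $t$ convert $G$ into $G'$. Each has weight at most $2D(z,z)$ on $z$.
\end{lemma}
\begin{proof}
(a) Realize $G$ by vectors $\psi_0(z)\oplus\psi_1(z)$ whose summands have Gram matrices $G-A$ and $A$, and probe the second summand. A probe is its own inverse. (b) We have $G-\Delta_t\circ(D+V)=G'-\Delta_t\circ D$. Apply (a) forward with $A=D+V$ and then backward with $A=D$.
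\end{proof}

The conditions in (a) are linear in $(G,A)$. Hence conversions that probe the same sequence of positions can be averaged. We may also add a fixed positive semidefinite matrix to every $G$ in a conversion, which leaves the weights unchanged. Finally, we may multiply every $G$ and $A$ entrywise by a fixed $P\succeq0$, which multiplies the weights on $z$ by $P(z,z)$.

\section{Quantum search for the largest mean}\label{sec_search}

Let $b^1,b^2,\ldots\in\{\pm1\}^n$ be independent, identically distributed vectors with mean $\mu$, each given by its oracle. The coordinates of one vector may be dependent. We want an index $j$ for which $\mu_j$ is nearly maximal. We use $M\ge2$ samples, with $M$ a power of two, and call $(b^1_j,\dots,b^M_j)$ the \emph{column} $j$.

For a column $z$ with average $\bar z$, an interval $I\subseteq[M]$ and $0\le k\le M$, define
\begin{equation}
\xi(z)=\sqrt M\,\bar z,\qquad R_I(z)=\sum_{t\in I}(z_t-\bar z),\qquad \sigma_k(z)=\frac{R_{[k]}(z)}{\sqrt M}.
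\end{equation}
Note that $\sigma_0=\sigma_M=0$. The dyadic intervals of $[M]$ form $L=1+\log_2M$ levels, each of which partitions $[M]$. Fix $B\ge2$ and put $\Lambda=L^2B^2$.

\begin{defn}
A column $z$ is \emph{regular} if $|R_I(z)|\le\frac B2\sqrt{|I|}$ for every dyadic interval $I$. Given a threshold $a$, a regular column is \emph{low} if $\xi(z)\le a$ and \emph{high} if $\xi(z)\ge a+1$.
\end{defn}

Let $\mathcal D$ consist of the low and the high columns. We write matrices on $\mathcal D$ in block form, with the low columns first.

\textbf{The catalyst.}
Our catalyst is a family of states with the following Gram matrix $C$.

\begin{lemma}\label{lem_catalyst}
There are real positive semidefinite matrices $K,H$ on $\mathcal D$ with unit diagonal and the following properties.

(a) If $z$ is low and $z'$ is high, then $K(z,z')\,(\xi(z')-\xi(z))=1/2$.

(b) We have $\phi\phi^\tp\preceq\Lambda H$ whenever $\phi(z)$ is one of the functions $1$, $\sigma_k(z)$ and $z_t/\sqrt M$.

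(c) Let $C_0,C_1$ be the diagonal blocks of $K\circ H$. Then $16M$ probes of total weight $\mathcal O(L\sqrt M)$ convert $\one$ into $C=C_0\oplus C_1$.
\end{lemma}

The proof is in Appendix \ref{app_catalyst}.

\textbf{Testing one column.}
The conversion in (c) already separates low from high columns, with total weight about $\sqrt M$. To lower the weight on low columns, we prepare only a small amount $c$ of the catalyst and use it many times.

\begin{lemma}\label{lem_test}
For every $c\in\{\frac12,\frac14,\dots\}$ there is a procedure that distinguishes low from high columns without error. It makes $\Ord{\Lambda M/\sqrt c}$ probes, and its total weight on low columns is $\mathcal O(cL\sqrt M+\sqrt c)$.
\end{lemma}

\begin{proof}
For $c\le p\le1$ put $q_p=\sqrt{(1-c)(1-p)}$. For $0\le q\le q_p$ define
\begin{equation}\label{eq_G}
G(p,q)=\begin{pmatrix}(1-c)\one&q\one\\ q\one&(1-p)\one\end{pmatrix}+\Gamma_p,
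\qquad \Gamma_p=cC_0\oplus pC_1 .
\end{equation}
Both summands are positive semidefinite, and $G(p,q)$ has unit diagonal. Every low state has overlap $q$ with every high state, so our goal is to reach $q=0$. We use three operations.

\emph{Start.} Write $\one=(1-c)\one+c\one$ and apply Lemma \ref{lem_catalyst}(c) to the second summand. This produces $G(c,q_c)$ with total weight $\mathcal O(cL\sqrt M)$.

\emph{Refill.} Let $p\le1/2$. The matrix $G(p,q_{2p})$ is the sum of a positive semidefinite matrix and $p(0\oplus\one)$. Apply Lemma \ref{lem_catalyst}(c), multiplied entrywise by the latter. This produces $G(2p,q_{2p})$ with $16M$ probes, all of weight zero on low columns.

\emph{Pump.} Let $0\le\lambda\le\sqrt{cp}/(4\Lambda)$ and $\lambda/2\le q\le q_p$. We claim that $2M$ probes convert $G(p,q)$ into $G(p,q-\lambda/2)$, with total weight at most $c/\Lambda$ on low columns.

For functions $\phi,\phi'$, let $[\phi,\phi']$ be the symmetric matrix with zero diagonal blocks whose entry at a low $z$ and a high $z'$ is $\phi(z)\phi'(z')K(z,z')$. Let $\eta_\pm$ equal $\sqrt c\,\phi$ on low columns and $\pm\sqrt p\,\phi'$ on high columns. From $\eta_\pm\eta_\pm^\tp\circ K\succeq0$ and Lemma \ref{lem_catalyst}(b) we obtain
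\begin{equation}\label{eq_dom}
\pm\lambda[\phi,\phi']\ \preceq\ D(\phi,\phi'):=\frac{c\,(\phi\phi^\tp\circ K)\oplus p\,(\phi'\phi'^\tp\circ K)}{4\Lambda}\ \preceq\ \frac{\Gamma_p}4
\end{equation}
for any two functions $\phi,\phi'$ listed there.

Put $V_t=-\lambda[z_t/\sqrt M,1]$ and $G_k=G(p,q)-\sum_{t\le k}\Delta_t\circ V_t$. At a low $z$ and a high $z'$, the entry of $\Delta_t\circ V_t$ is $\lambda(z'_t-z_t)K(z,z')/\sqrt M$. Since $\sum_{t\le k}z_t/\sqrt M=\frac kM\xi(z)+\sigma_k(z)$, Lemma \ref{lem_catalyst}(a) gives
\begin{equation}\label{eq_path}
G_k=G\Big(p,\,q-\frac{\lambda k}{2M}\Big)+\lambda[\sigma_k,1]-\lambda[1,\sigma_k].
\end{equation}
The last two terms vanish at $k=M$. For every $k$, Eqs.~(\ref{eq_G}) and (\ref{eq_dom}) show that $G_k\succeq\Gamma_p/2$. Lemma \ref{lem_gram}(b) therefore converts $G_{t-1}$ into $G_t$, with $D=D(z_t/\sqrt M,1)$. On a low column we have $D(z,z)=c/(4\Lambda M)$, which proves the claim.

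\emph{Schedule.} After the start, for $p=c,2c,\dots,1/2$, pump from $q_p$ down to $q_{2p}$ and then refill. Since $q_p-q_{2p}\le\sqrt2\,p$, this stage takes $\mathcal O(\Lambda\sqrt{p/c})$ pumps. In all there are $\Ord{\Lambda/\sqrt c}$ pumps, of total weight $\Ord{\sqrt c}$ on low columns, and $\log_2(1/c)$ refills. The final overlap is $q_1=0$, so a projective measurement separates the low states from the high states.
\end{proof}

The positions probed and our bounds on the individual weights do not depend on the threshold $a$. The procedure can also be run on a column outside $\mathcal D$, where we use only that weights are at most one.

\textbf{Testing all columns.}
We now let many tests share their queries. The truncation argument is of the kind used to simulate fractional queries \cite{CGMSY}.

\begin{lemma}\label{lem_share}
Let $A\subseteq[n]$ be a set of columns, all but at most $r\geq1$ of which are low. With probability $1-\delta$, we can find a list of at most $r$ columns that contains every high column of $A$. The number of queries is
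\begin{equation}
\Ord{\Lambda\big(r+\log(nM\Lambda/\delta)\big)\big(M+n^{1/3}M^{5/6}+\sqrt{nM}\big)}.
\end{equation}
\end{lemma}

\begin{proof}
Let the test of Lemma \ref{lem_test} make $N$ probes, the $i$-th of weight at most $w_i$ on low columns. In the ideal procedure, each column of $A$ runs this test in its own register, and we report the columns declared high. No low column is reported, and every high column is.

Consider the $i$-th probe, of position $t$. Call a register active if it lies in the range of the projector of this probe. Together, the probes multiply the state by the product of $b^t_j$ over the active registers $j$. The ideal state is a product state, so the number of active registers is distributed as a sum of independent bits with mean $\nu\le nw_i+r$. Set
\begin{equation}
k_i=\lceil6(nw_i+r)+2\log_2(2N/\delta)\rceil .
\end{equation}
The probability of at least $k_i$ active registers is at most $\nu^{k_i}/k_i!\le2^{-k_i}$.

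In the actual procedure, we reversibly list the first $k_i$ active indices, apply their phases with $k_i$ controlled queries to $O_t$, and erase the list. On the ideal state this errs by at most $2\cdot2^{-k_i/2}\le\delta/N$ in norm. The final states thus differ by at most $\delta$.

The number of queries is $\sum_ik_i$. Up to the factor $\Ord{\Lambda(r+\log(N/\delta))}$, this is at most
\begin{equation}
nc\sqrt M+n\sqrt c+M/\sqrt c .
\end{equation}
Take for $c$ the largest power of two not exceeding $\min\{1/2,\ (\sqrt M/n)^{2/3},\ M/n\}$. The first term is then at most $n^{1/3}M^{5/6}$, the second is at most $\sqrt{nM}$, and the third is $\mathcal O(M+n^{1/3}M^{5/6}+\sqrt{nM})$.
\end{proof}

\textbf{Main result.}
Lemma \ref{lem_share} needs a threshold that few columns exceed. Algorithm \ref{alg_search} obtains one from a random half of the columns. We write $\xi_j$ for the value of $\xi$ on column $j$.

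\begin{algorithm}[H]
\caption{\textsc{CatalyticSearch}}\label{alg_search}
\begin{algorithmic}[1]
\Require{Oracles for $b^1,\dots,b^M$, parameters $B$ and $r$.}
\State Order the columns at random, and let $A_i$ consist of the first $\min\{2^i,n\}$.
\State Read the single column $j\in A_0$ and set $a\gets\xi_j$.
\For{$i=1,\dots,\lceil\log_2n\rceil$}
\State Apply Lemma \ref{lem_share} to $A_i$, with threshold $a$ and $\delta=2^{-r}$.
\State Read the reported columns, using $rM$ queries.
\State Let $j$ maximize $\xi_j$ among all columns read so far, and set $a\gets\max\{a+1,\xi_j\}$.
\EndFor
\Ensure{$j$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_search}
Let $n\geq2$ and $\epsilon,\zeta\in(0,1)$. With $\tOrd{\epsilon^{-2}}$ samples and $\tOrd{\Q(n,\epsilon)}$ queries, Algorithm \ref{alg_search} returns an index $j$ with $\mu_j\ge\max_i\mu_i-\epsilon$, with probability at least $1-\zeta$.
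\end{theorem}

\begin{proof}
Put $h=\lceil\log_2n\rceil$, $r=\lceil\log_2(4h/\zeta)\rceil$ and $B^2=32\ln(8Mn/\zeta)$. Choose $M=\tOrd{\epsilon^{-2}}$ such that $(B/2+h)/\sqrt M\le\epsilon$. There are fewer than $2M$ dyadic intervals. By Hoeffding's inequality, with probability at least $1-\zeta/2$,
\begin{equation}\label{eq_hoeffding}
\Big|\sum_{t\in I}(b^t_j-\mu_j)\Big|\le\frac B4\sqrt{|I|}\qquad\text{for all $j$ and all dyadic $I$.}
\end{equation}
Fix such samples. Then every column is regular, and $|\xi_j-\sqrt M\mu_j|\le B/4$.

Given $A_i$, its subset $A_{i-1}$ is uniformly random and has at least half the size. Hence, except with probability $2^{-r}$, at most $r$ columns of $A_i$ exceed the maximum of $\xi$ on $A_{i-1}$.

We show by induction that, after round $i$,
\begin{equation}
\max_{l\in A_i}\xi_l\le a\le\xi_j+i .
\end{equation}
This is clear for $i=0$. If it holds after round $i-1$, then at most $r$ columns of $A_i$ fail to be low, and Lemma \ref{lem_share} applies. Unreported columns have $\xi<a+1$ and reported columns are read, so the update preserves both inequalities. All rounds succeed except with probability $2h2^{-r}\le\zeta/2$. At the end, $\mu_j\ge\max_i\mu_i-(B/2+h)/\sqrt M$. The query count follows from Lemma \ref{lem_share}.
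\end{proof}

Conjecture 1 of Ref.~\cite{BKS} states that best-arm identification with these oracles needs $\Omega((\sum_{i>1}\gamma_i^{-4})^{1/2})$ queries, where $\gamma_i$ is the gap between the best arm and arm $i$. When all gaps equal $\gamma$, this is $\Omega(\sqrt n/\gamma^2)$. Theorem \ref{th_search} uses $\tOrd{\Q(n,\gamma)}$ queries, so the conjecture is false. For example, $\gamma=n^{-1/4}$ gives $\tOrd{n^{3/4}}$ queries against a conjectured $\Omega(n)$.

The gap need not be known for this. For $\epsilon=\frac12,\frac14,\dots$, with failure probability $\epsilon\zeta$, find an $\epsilon$-best arm and then an $\epsilon$-best arm among the others. Estimate both means within $\epsilon$, and stop if the first estimate leads by more than $3\epsilon$. The first arm is then the best, and the rule stops once $\epsilon$ is below a fifth of the gap in $\mu$.

Theorem \ref{th_search} counts only queries. A smaller saving holds for the run time as well, as we prove in Appendix \ref{app_time}.

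\begin{proposition}\label{prop_time}
If the work memory supports quantum random-access gates, the task of Theorem \ref{th_search} can be solved with $\tOrd{\epsilon^{-2}+\sqrt n\,\epsilon^{-3/2}}$ queries and gates.
\end{proposition}

\section{Structure learning for locally consistent RBMs}\label{sec_rbm}

\textbf{Classical greedy algorithm.}
Fix a visible node $u$. For a set $S$ of other visible nodes let $\varphi_S=\E[X_u\,|\,X_S]$. Goel's algorithm \cite{Goel} repeatedly adds to $S$ the node $j\notin S\cup\{u\}$ that maximizes
\begin{equation}\label{eq_cov}
\Cavg(u,j|S):=\E\,[\mathrm{Cov}(X_u,X_j\,|\,X_S)]=\E\,[(X_u-\varphi_S)X_j].
\end{equation}
The analysis in Ref.~\cite{Goel} allows $\Ord{\alpha^{-4}}$ rounds, which is too many for our purpose. The next lemma, proved in Appendix \ref{app_greedy}, gives a bound independent of $\alpha$. Put
\begin{equation}
\kappa=\cosh^{-2}\beta,\qquad\tau=\kappa^3\alpha^2,\qquad T^*=d_2\lceil4d_2^2\kappa^{-6}\rceil .
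\end{equation}

\begin{lemma}\label{lem_greedy}
Consider an $(\alpha,\beta)$-non-degenerate locally consistent RBM.

(a) If $v\in\mathcal N_2(u)\setminus S$, then $\Cavg(u,v|S)\ge\tau$.

(b) Start from $S=\emptyset$, and in each round add a node whose value in Eq.~(\ref{eq_cov}) is within $\tau/2$ of the maximum. After $\min\{T^*,n-1\}$ rounds, $\mathcal N_2(u)\subseteq S$.
\end{lemma}

\textbf{Quantum greedy algorithm.}
To carry out one round, first find a function $\widehat\varphi_S$ of $x_S$, with values in $[-1,1]$, that is everywhere within $\tau/8$ of $\varphi_S$. Since $|S|\le T^*$, every configuration of $X_S$ has probability at least the constant $(1+e^{2\beta})^{-T^*}$. Reading the coordinates $S\cup\{u\}$ of $\tOrd{\tau^{-2}}$ samples therefore suffices.

Next, take fresh samples $x^t$ and read the same coordinates. For each of them draw an independent sign $s^t$ with mean $(x^t_u-\widehat\varphi_S(x^t_S))/2$, and set
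\begin{equation}\label{eq_b}
b^t_j=s^tx^t_j,\qquad j\notin S\cup\{u\}.
\end{equation}
These vectors are independent and identically distributed, and a query to $b^t$ costs one query to $x^t$. By Eq.~(\ref{eq_cov}), their means satisfy $|2\mu_j-\Cavg(u,j|S)|\le\tau/8$.

\begin{algorithm}[H]
\caption{\textsc{CatalyticGreedyNbhd}($u$)}\label{alg_rbm}
\begin{algorithmic}[1]
\Require{Visible node $u$, sample oracles, parameters $\tau$ and $T^*$.}
\State Set $S\gets\emptyset$.
\For{$\min\{T^*,n-1\}$ rounds}
\State Estimate $\widehat\varphi_S$.
\State Run Algorithm \ref{alg_search} on the vectors of Eq.~(\ref{eq_b}) with $\epsilon=\tau/8$, and add its output to $S$.
\EndFor
\State For each $v\in S$, estimate $\Cavg(u,v|S\setminus\{v\})$ within $\tau/3$ from fresh samples.
\Ensure{The nodes $v\in S$ whose estimate exceeds $\tau/2$.}
\end{algorithmic}
\end{algorithm}

\textbf{Main result.}

\begin{theorem}\label{th_rbm}
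Fix $\beta$ and $d_2$. For every $(\alpha,\beta)$-non-degenerate locally consistent RBM with $|\mathcal N_2(u)|\le d_2$, Algorithm \ref{alg_rbm} returns $\mathcal N_2(u)$ with probability at least $1-\zeta$. It uses $\tOrd{\alpha^{-4}}$ samples and
\begin{equation}
\tOrd{\alpha^{-4}+n^{1/3}\alpha^{-10/3}+\sqrt n\,\alpha^{-2}}
\end{equation}
queries.
\end{theorem}

\begin{proof}
Give each estimation step and each search the failure probability $\zeta/(2T^*+1)$. If all succeed, the node added in a round is within $2\epsilon+2\cdot\tau/8=\tau/2$ of the maximum. Lemma \ref{lem_greedy}(b) gives $\mathcal N_2(u)\subseteq S$. For $v\in S$, the value $\Cavg(u,v|S\setminus\{v\})$ is at least $\tau$ if $v\in\mathcal N_2(u)$, and zero otherwise. The output is therefore correct. Each estimation step concerns a constant number of spins and costs $\tOrd{\tau^{-2}}$ queries. Each search costs $\tOrd{\Q(n,\tau)}$ queries by Theorem \ref{th_search}.
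\end{proof}

With Proposition \ref{prop_time} in place of Theorem \ref{th_search}, the run time is $\tOrd{\alpha^{-4}+\sqrt n\,\alpha^{-3}}$.

\section{Lower bound for ferromagnetic RBMs}\label{sec_lower}

\textbf{Hard instances.}
We may assume $2\alpha\le\beta$, since otherwise all two-hop neighborhoods are empty. For $v\ne u$, take zero external fields and one hidden node, joined to $u$ and $v$ with weight $\alpha$. This RBM is ferromagnetic, has $\mathcal N_2(u)=\{v\}$, and has visible distribution
\begin{equation}
P_v(x)=2^{-n}(1+\epsilon x_ux_v),\qquad\epsilon=\tanh^2\alpha=\Theta(\alpha^2).
\end{equation}

We use a hybrid argument \cite{BBBV,Amb} with coupled inputs. Couplings also appear in the lower bounds of Ref.~\cite{BKS}. Choose $v\neq u$ uniformly, and let $x=(x^t)_t$ be a sequence of independent uniform samples. Obtain $y$ from $x$ as follows: whenever $x^t_v\ne x^t_u$, flip $x^t_v$ independently with probability $\epsilon$. Given $v$, the sequence $y$ consists of independent samples from $P_v$. For a set $W$ of sample indices, let $y^W$ agree with $y$ on $W$ and with $x$ elsewhere. Conditioned on $(v,x)$, or on $(v,y^W)$, the two sequences $x$ and $y^W$ differ at any given $t$ with probability at most $\epsilon$.

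Consider a circuit with $Q$ queries and deferred measurements. Let $\psi_i(x)$ be its state just before query $i$, and let $\psi_{Q+1}(x)$ be its final state. Let $\Pi_v$ project the index register onto $v$. Suppose that $x$ and $x'$ differ only at node $v$. Query $i$ leaves $\|\psi_i(x)-\psi_i(x')\|^2$ unchanged if $x$ and $x'$ agree on the queried sample. Otherwise, it increases this quantity by at most
\begin{equation}\label{eq_step}
4\|\Pi_v\psi_i(x)\|\,\|\Pi_v\psi_i(x')\| .
\end{equation}

The next lemma says that a bias on a small set of samples has little effect, even if these samples are queried throughout the circuit.

\begin{lemma}\label{lem_window}
Let $n\ge3$ and $|W|\le1/(8\epsilon^2\ln n)$. Then $\E\|\psi_i(x)-\psi_i(y^W)\|^2\le8\epsilon Q/(n-1)$ for every $i$.
\end{lemma}

\begin{proof}
Put $w_v(x)=\sum_{i\le Q}\|\Pi_v\psi_i(x)\|^2$. Then $\sum_vw_v(x)\le Q$, so $\E\,w_v(x)\le Q/(n-1)$. By Eq.~(\ref{eq_step}) and $4ss'\le2s^2+2s'^2$, the expectation in the lemma is at most $2\epsilon\,(\E\,w_v(x)+\E\,w_v(y^W))$.

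Given $v$, the law of $y^W$ has density $\rho(x)=\prod_{t\in W}(1+\epsilon x^t_ux^t_v)$ with respect to the uniform law. By Hoeffding's inequality, except with probability $1/n$,
\begin{equation}
\ln\rho(y^W)\le\epsilon\sum_{t\in W}y^t_uy^t_v\le\epsilon^2|W|+\epsilon\sqrt{2|W|\ln n}\le\frac1{8\ln n}+\frac12<\ln2 .
\end{equation}
Hence $\E\,w_v(y^W)\le2\,\E\,w_v(x)+Q/n$, and the lemma follows.
\end{proof}

\textbf{Main result.}

\begin{theorem}\label{th_lower}
Let $n\ge3$. Suppose that, for every $v\ne u$, a circuit with $Q$ queries outputs $v$ with probability at least $2/3$ on samples from $P_v$. Then
\begin{equation}
Q=\Omega\left(\frac1{\epsilon^2}+\frac{n^{1/3}}{\epsilon^{5/3}\log^{2/3}n}+\frac{\sqrt n}{\epsilon}\right).
\end{equation}
\end{theorem}

\begin{proof}
The outer terms are known \cite{BKS}, and we include their short proofs.

\emph{First term.} The circuit involves at most $Q$ samples. On uniform samples, some $v$ is output with probability at most $1/2$. Thus $P_v^{\otimes Q}$ has total variation distance at least $1/6$ from the uniform law. Its $\chi^2$-divergence $(1+\epsilon^2)^Q-1$ is then at least $1/9$, so $Q=\Omega(\epsilon^{-2})$.

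\emph{Third term.} Let $\Phi_i=\E\|\psi_i(x)-\psi_i(y)\|^2$, so that $\Phi_1=0$. Projecting onto the output $v$ and using the triangle inequality gives
\begin{equation}\label{eq_final}
\sqrt{\Phi_{Q+1}}\ge\sqrt{2/3}-1/\sqrt{n-1}\ge1/10 .
\end{equation}
By Eq.~(\ref{eq_step}) and the Cauchy--Schwarz inequality, $\Phi_{i+1}-\Phi_i\le4\sqrt{\epsilon/(n-1)}\sqrt\epsilon$. Hence $Q=\Omega(\sqrt n/\epsilon)$.

\emph{Second term.} Put $k=\lfloor1/(8\epsilon^2\ln n)\rfloor$. If $k=0$, the third term dominates the second, so assume $k\ge1$. Cut the circuit into segments of at most $k$ consecutive queries. By the first term, $\Ord{Q/k}$ segments suffice.

Let $W$ be the set of samples queried in one segment. The segment applies the same unitary on the inputs $y^W$ and $y$, so it preserves $\langle\psi_i(y^W),\psi_i(y)\rangle$. At either end of the segment, Lemma \ref{lem_window} gives
\begin{equation}
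\E\,\big|\langle\psi_i(x),\psi_i(y)\rangle-\langle\psi_i(y^W),\psi_i(y)\rangle\big|\le\sqrt{8\epsilon Q/(n-1)} .
\end{equation}
Since $\Phi_i=2-2\,\E\,\mathrm{Re}\langle\psi_i(x),\psi_i(y)\rangle$, the segment increases $\Phi$ by at most $4\sqrt{8\epsilon Q/(n-1)}$. Eq.~(\ref{eq_final}) now implies $(Q/k)\sqrt{\epsilon Q/n}=\Omega(1)$. Thus $Q^3=\Omega(nk^2/\epsilon)$, as required.
\end{proof}

\section{Discussion and conclusion}

We have determined, up to logarithmic factors, how many queries to separate sample oracles are needed to learn a two-hop neighborhood in a ferromagnetic or locally consistent RBM of bounded degree and strength. The same function $\Q$ governs the search for the largest of $n$ means, since the products $x_ux_j$ of Sec.~\ref{sec_lower} are an instance of that problem. For $n\ge M^2$, our bound $\widetilde{\mathcal O}(\sqrt{nM})$ matches the lower bound for an oracle that accepts superpositions of samples \cite[Theorem 4]{BKS}.

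Two questions remain. First, the unitaries between the probes come from Lemma \ref{lem_gram}, and we have not shown that they can be implemented within the query bound. For the run time we prove only $\widetilde{\mathcal O}(M+M^{3/4}\sqrt n)$. Second, the middle term of the lower bound uses the fixed order of the oracle gates. We do not know whether it holds when measurement outcomes may select the next sample.

\appendix

\section{Proof of Lemma \ref{lem_catalyst}}\label{app_catalyst}

\textbf{A small phase.}
Let $\theta$ be real and $w=\min\{|\theta|,1/2\}$. We first show that four probes of weight at most $2w$ multiply a state by $e^{i\theta z_t}$.

It suffices to consider the two inputs $z_t=\pm1$. The initial and final Gram matrices have off-diagonal entries $1$ and $e^{\pm2i\theta}$. Apply Lemma \ref{lem_gram}(a) with $A=wG$ to each of them. This multiplies the off-diagonal entries by $1-2w$, so both results dominate $2wI$. The results differ by $\Delta_t\circ V$, where $V$ has zero diagonal and off-diagonal entries of modulus $(1-2w)|\sin\theta|\le w$. Lemma \ref{lem_gram}(b) with $D=wI$ connects them by two more probes.

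\textbf{A pointer.}
Let $\ell(z)=\sum_t\ell_tz_t$ be a linear form with $\sum_t|\ell_t|\le\sqrt M$. The indicator functions of the intervals $[\ell(z),\ell(z)+1]$, as vectors in $L^2(\mathbb R)$, have the Gram matrix
\begin{equation}
T_\ell(z,z')=\max\{0,1-|\ell(z)-\ell(z')|\}=\E_\omega\,e^{i\omega(\ell(z')-\ell(z))}.
\end{equation}
Here $\omega$ has the Fej\'er density $(1-\cos\omega)/(\pi\omega^2)$, so $\Pr[|\omega|>s]\le2/s$.

For each $\omega$, apply the phases $e^{i\omega\ell_tz_t}$ for $t=1,\dots,M$, and then average these conversions over $\omega$. This converts $\one$ into $T_\ell$ with $4M$ probes. The total weight is at most
\begin{equation}\label{eq_pointer}
8\sum_t\E\min\{|\omega\ell_t|,1\}\le8\sum_t\Big(|\ell_t|\,\E\min\{|\omega|,M\}+\frac2M\Big)=\mathcal O(L\sqrt M).
\end{equation}
Since $\mathcal D$ is finite, Lemma \ref{lem_gram} realizes the averaged conversion in finite dimension.

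Suppose also that $|\ell|\le1/2$ on $\mathcal D$. Let $e_0$ and $e_1$ be the indicator functions of $[-\frac12,\frac12]$ and $[\frac12,\frac32]$. The indicator of $[\ell(z),\ell(z)+1]$ has inner products $1/\sqrt2$ and $\sqrt2\,\ell(z)$ with the orthonormal functions $(e_1+e_0)/\sqrt2$ and $(e_1-e_0)/\sqrt2$. Projecting onto their span gives
\begin{equation}\label{eq_bessel}
T_\ell\succeq\tfrac12\one+2\,\ell\ell^\tp ,
\end{equation}
where $\ell\ell^\tp$ has entries $\ell(z)\ell(z')$.

\textbf{The matrices $K$ and $H$.}
For a dyadic interval $I\ne[M]$ let $s_I=R_I/(B\sqrt{|I|})$, and let $s_{[M]}=\bar z/2$. These linear forms are bounded by $1/2$ on regular columns, and the absolute values of their coefficients sum to at most $\sqrt M$. Define
\begin{equation}
K=\int_1^\infty T_{\xi/s}\,\frac{ds}{s^2},\qquad H=\sum_{I\text{ dyadic}}\frac{|I|}{ML}\,T_{s_I}.
\end{equation}
Both are averages of matrices $T_\ell$, so they are positive semidefinite with unit diagonal.

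(a) If $d=\xi(z')-\xi(z)\ge1$, then $K(z,z')=\int_d^\infty(1-d/s)s^{-2}ds=1/(2d)$.

(b) By Eq.~(\ref{eq_bessel}),
\begin{equation}
H\succeq\frac12\one+\frac1{2L}\,\bar z\bar z^\tp+\frac2{MLB^2}\sum_{I\ne[M]}R_IR_I^\tp .
\end{equation}
This covers $\phi=1$. For $0<k<M$, the interval $[k]$ is a disjoint union of at most $L$ proper dyadic intervals. As in the Rademacher--Menshov inequality, Cauchy--Schwarz gives $\sigma_k\sigma_k^\tp\preceq\frac LM\sum_{I\ne[M]}R_IR_I^\tp\preceq\Lambda H$. For $\phi=z_t/\sqrt M$, we use $z_t=R_{\{t\}}+\bar z$ to get
\begin{equation}
\phi\phi^\tp\preceq\frac2M\big(R_{\{t\}}R_{\{t\}}^\tp+\bar z\bar z^\tp\big)\preceq LB^2H\preceq\Lambda H .
\end{equation}

(c) Let $F=\one\oplus\one$. The matrix $T_\xi$ vanishes between low and high columns, so $T_\xi=F\circ T_\xi$. Perform the conversions
\begin{equation}
\one\ \to\ T_\xi=F\circ T_\xi\ \to\ F\ \to\ F\circ K\ \to\ F\circ K\circ H=C .
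\end{equation}
The second is the first one reversed and multiplied entrywise by $F$. The last two are averages of pointer conversions, multiplied entrywise by $F$ and by $F\circ K$. Each takes $4M$ probes and obeys the bound in Eq.~(\ref{eq_pointer}). \qed

\section{Proof of Lemma \ref{lem_greedy}}\label{app_greedy}

Part (a) is the covariance bound of Ref.~\cite{Goel} with a different constant. Part (b) refines the potential argument of Refs.~\cite{Bresler,Goel} by keeping track of the strength of each neighbor.

After flipping hidden spins, we may assume $J\ge0$. Put $\Omega_v=\sum_kJ_{uk}J_{vk}$ and $\theta_k(x)=g_k+\sum_{i\ne u}J_{ik}x_i$. Summing out the hidden spins shows that the mean of $X_u$, given all other visible spins, is
\begin{equation}
\varphi(x)=\tanh\Big(f_u+\frac12\sum_k\ln\frac{\cosh(\theta_k(x)+J_{uk})}{\cosh(\theta_k(x)-J_{uk})}\Big).
\end{equation}
Extend this formula to $x_i\in[-1,1]$. The arguments of $\tanh$ and $\cosh$ stay in $[-\beta,\beta]$, where $\kappa\le\tanh'\le1$. Differentiating gives
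\begin{equation}\label{eq_deriv}
\kappa^2\Omega_v\le\partial_v\varphi\le\Omega_v .
\end{equation}
Thus $\mathcal N_2(u)=\{v\neq u:\Omega_v>0\}$, and $\Omega_v\ge\alpha^2$ on this set.

(a) Given $X_S$, the remaining spins form an Ising model with non-negative interactions. In such a model, increasing functions have non-negative covariance \cite{FKG}. By Eq.~(\ref{eq_deriv}), the function $\varphi-\kappa^2\Omega_vx_v$ is increasing. Since $|\E[X_v|X_S]|\le\tanh\beta$, we obtain
\begin{equation}\label{eq_strength}
\mathrm{Cov}(X_u,X_v|X_S)=\mathrm{Cov}(\varphi,X_v|X_S)\ge\kappa^2\Omega_v\mathrm{Var}(X_v|X_S)\ge\kappa^3\Omega_v\ge\tau .
\end{equation}

(b) Let $U(S)=\E\,[\mathrm{Var}(\varphi|X_S)]$. By the Cauchy--Schwarz inequality,
\begin{equation}
U(S)-U(S\cup\{j\})=\E\,(\varphi_{S\cup\{j\}}-\varphi_S)^2\ge\big(\E\,[(\varphi_{S\cup\{j\}}-\varphi_S)X_j]\big)^2=\Cavg(u,j|S)^2 .
\end{equation}
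At any moment, let $v\in\mathcal N_2(u)\setminus S$ have the largest $\Omega_v$. Given $X_S$, the values of $\varphi$ lie in an interval of length $2d_2\Omega_v$, so $U(S)\le d_2^2\Omega_v^2$. By Eq.~(\ref{eq_strength}), every round that begins with $v\notin S$ lowers $U$ by at least $(\kappa^3\Omega_v/2)^2$. Hence $v$ is added within $\lceil4d_2^2\kappa^{-6}\rceil$ rounds. Repeating this at most $d_2$ times proves the claim. \qed

\section{Proof of Proposition \ref{prop_time}}\label{app_time}

We use two known results. First, if a unitary has $\mathcal H/s$ as a block, for a Hermitian $\mathcal H$, then $\Ord{s+\log(1/\eta)}$ calls to it and its inverse implement $e^{i\mathcal H}$ within error $\eta$ \cite{GSLW}. Second, suppose that a circuit outputs a labelled value which is at least $a$ with probability at least $p$. Generalized maximum finding \cite{AGGW} returns a possible output of value at least $a$, with probability $1-\zeta$, from $\Ord{p^{-1/2}\log(1/\zeta)}$ calls to the circuit and its inverse. It does not need to know $a$.

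Take $M=\tOrd{\epsilon^{-2}}$ with $M\geq 16\epsilon^{-2}$, so that all column averages $\bar b_j$ are within $\epsilon/4$ of $\mu_j$ except with probability $\zeta/3$. Split the columns into groups of size $k=\lceil\sqrt M\rceil$, repeating columns to fill the last group.

For one group, run phase estimation of $e^{i\bar b_j}$ for all its columns in parallel. With control registers $\omega_j\in\{0,\dots,\Ord k\}$, each estimate is within $1/k$ with probability at least $2/3$. The only operation that depends on the data is
\begin{equation}
\prod_{t=1}^Me^{i\mathcal H_t},\qquad\mathcal H_t=\frac1k\sum_{j\in\text{group}}\frac{k\,\omega_j}{M}\,b^t_j .
\end{equation}
Each $\mathcal H_t$ is an average of terms of size $\Ord1$. To obtain it as a block with $s=\Ord1$, prepare a uniform index $j$, fetch $\omega_j$ by random access, apply the phase $b^t_j$, rotate an ancilla to an amplitude proportional to $\omega_j$, and undo the fetch and the preparation. Each factor thus costs $\tOrd1$ queries and gates.

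Take medians over logarithmically many runs, and output the largest median together with its index. At cost $\tOrd M$, we can make all medians accurate within $1/k$ up to an error that is inverse polynomial in $nM/\zeta$. Changing the circuit by an inverse polynomial in operator norm, we may analyze it as if the medians were always accurate.

Run this circuit on a uniform superposition of groups. Its output is at least $\max_j\bar b_j-1/k$ with probability at least $1/\lceil n/k\rceil$. Generalized maximum finding therefore returns a column whose average is within $2/k\le\epsilon/2$ of the largest. The total cost is $\widetilde{\mathcal O}(M\sqrt{\lceil n/k\rceil})=\widetilde{\mathcal O}(M+M^{3/4}\sqrt n)$. \qed

\end{document}
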